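\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\M}{\mathbf{M}}
\newcommand{\Mp}{\widehat{\mathbf{M}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Sc}{\mathbf{S}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\kd}{\kappa_{\mathrm{diag}}}
\newcommand{\kk}{\kappa_{\mathrm{kron}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\begin{frontmatter}
\title{Sharp limits of diagonally scaled Kronecker mass preconditioners for maximally smooth splines on uniform meshes}
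\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how well the isogeometric mass matrix can be preconditioned by a diagonally scaled Kronecker product. We consider one patch with continuous positive Jacobian determinant, and maximally smooth splines of degree $p$ on a uniform mesh of size $h$. We prove that the best condition number over all diagonal scalings of the parametric mass matrix is given by the oscillation of the Jacobian across boundary layers of width about $\frac{2}{\pi^2}hp\log p$, up to an error controlled by its oscillation over distances $hp$. The constant $2/\pi^2$ is sharp, and an analogous formula holds when the Kronecker factors are optimized too. For a bilinear kite, both optimal condition numbers are $1+\Theta(hp\log p)$ as $p\to\infty$ and $hp\log p\to0$, with explicit leading constants. If $hp\to0$ and there are at most $(4/\pi^2-\varepsilon)p\log p$ elements per direction, no diagonal scaling of the parametric mass matrix is asymptotically better than the identity. The lower bounds come from a unique continuation property of multipliers of B-spline coefficients.
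\end{abstract}
\end{frontmatter}

\section{Introduction}

In isogeometric analysis \cite{Hughes2005} the geometry and the unknown field are both represented by splines, often of high degree and maximal smoothness. Explicit time stepping and $L^2$-projections then call for repeated solves with the Galerkin mass matrix $\M$, whose condition number is exponential in the degree $p$.

On the reference patch the mass matrix $\Mp$ is a Kronecker product of banded matrices and is cheap to invert. On a physical patch the Jacobian determinant $\omega$ enters as a weight and destroys this structure. Preconditioning by $\Mp$ gives a condition number of at most $R:=\max\omega/\min\omega$, for every degree and mesh. Ways of including the geometry in a Kronecker approximation are studied in \cite{Gao2014,Voet2023}.

Loli, Sangalli and Tani \cite{LST} proposed the preconditioner $\Sc\Mp\Sc$, where the diagonal matrix $\Sc$ is chosen to reproduce the diagonal of $\M$. They proved that the condition number $\kappa$ tends to $1$ as $h\to0$ for fixed $p$ \cite[Theorem 2]{LST}. In their tests, which reach $p=6$, the quantity $\kappa-1$ is about linear in $p$; see \cite[Remark 3]{LST} and also \cite{Behnoudfar2021}. Diagonal scaling has been combined with Kronecker factors that carry a separable approximation of the coefficients in \cite{Montardini2018} and, for vector-valued mass matrices, in \cite{Kapidani2026}. The degree-independent bound of \cite[Theorem 1]{Kapidani2026} concerns the matrix before scaling.

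A different approach is the weight-adjusted inverse of Chan and Evans \cite{Chan2018}, which needs a product with a second weighted mass matrix. Owezarek and Barham \cite{Owezarek2026} recently proved that it gives $\kappa\le(R+1)^2/(4R)$, and $\kappa=1+O(h^2)$ for fixed degree and Lipschitz weights. For the cheaper scaled preconditioners, we know of no earlier result that says what the best choice of the scaling can achieve.

We answer this question for maximally smooth splines on a uniform mesh and for every continuous positive $\omega$. Let $\kd$ be the infimum of the condition number over all preconditioners $\Sc\Mp\Sc$ with $\Sc$ diagonal, and let
\begin{equation}\label{eq:ell}
\ell:=\frac{2}{\pi^2}\,h\,(p+1)\log(p+1).
\end{equation}
Denote by $\osc_\delta$ the oscillation across boundary layers of width $\delta$, defined in Section \ref{sec:osc}, and by $\mu$ the modulus of continuity of $\log\omega$. Theorems \ref{thm:lower} and \ref{thm:upper} show that, for $0<\varepsilon<1$ and all $p$ and $h$,
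\begin{equation}\label{eq:main}
\osc_{(1-\varepsilon)\ell}(\log\omega)-C\mu(hp)\le\log\kd\le\osc_{(1+\varepsilon)\ell}(\log\omega)+C\mu(hp),
\end{equation}
where $C$ depends only on $\varepsilon$, $R$ and the dimension. If $\Mp$ may be replaced by any Kronecker product of positive definite matrices, the same bounds hold for the corresponding infimum $\kk$, with the oscillation taken modulo sums of univariate functions.

For example, on a bilinear kite with $\omega=1+x_1+x_2$ we obtain
\[
\kd-1\sim\frac{4}{\pi^2}\,hp\log p,\qquad \kk-1\sim\frac{2}{3\pi^2}\,hp\log p
\]
as $p\to\infty$ and $hp\log p\to0$. A bound $\kappa\le1+Chp$, uniform in $p$, is therefore impossible for every diagonally scaled Kronecker product. On the same kite the particular scaling of \cite{LST} is far from optimal: it gives $\kappa\ge1+he^{cp}$ once $p$ is large and $hp$ is small.

The obstruction comes from the open knot vector. If multiplying the B-spline coefficients by a sequence is bounded in $L^2$, the Poisson transform of that sequence is bounded in a complex strip of half-width almost $p/\pi$. The single B-spline with a double knot at the boundary forces this transform to be constant near the origin, up to an exponentially small error. Analyticity propagates this information over $\frac{2}{\pi^2}p\log p$ indices, and on those indices the scaling cannot follow the weight.

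Section \ref{sec:prelim} fixes the notation. Section \ref{sec:rigid} proves the unique continuation property, and Section \ref{sec:lower} derives the lower bound. In Section \ref{sec:upper} we construct scalings that attain it. Consequences and examples are in Section \ref{sec:examples}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line and never depend on $p$ or $h$. Unmarked norms of functions and operators are those of $L^2$. We write $\widehat u(\xi)=\int u(x)e^{-\im\xi x}dx$ for the Fourier transform of a univariate function, and $f^\vee$ for the inverse transform.

\subsection{B-splines}

\begin{ass}\label{ass:mesh}
In each of the $d\ge1$ directions the degree is $p\ge1$ and the knot vector is open and uniform, with $n=1/h$ elements and simple interior knots.
\end{ass}

Set $k:=p+1$. In one variable we use unit knot spacing. With $t_j:=\min\{\max\{j,0\},n\}$, let $b_i$, for $-p\le i\le n-1$, be the B-spline with knots $t_i,\dots,t_{i+k}$, normalized so that $\sum_ib_i=1$ on $(0,n)$. The basis on $\widehat\Omega=(0,1)^d$ is $B_\bi(\bx):=\prod_lb_{i_l}(nx_l)$.

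A \emph{multiplier} with entries $\tau_i$ is the linear map $T$ given by $Tb_i=\tau_ib_i$. For $u=\sum_ic_ib_i$ one has $\|u\|^2\le\sum_i|c_i|^2$, and de Boor's estimate \cite[Section 5]{deBoor1976} gives
\begin{equation}\label{eq:deboor}
|c_i|\le 2k\,9^{k-1}\|u\|_{L^2(\supp b_i)}.
\end{equation}
Hence, for every interval $I$ and with an absolute constant $C$,
\begin{equation}\label{eq:crude}
\|Tu\|_{L^2(I)}\le C^k\max_{\supp b_i\cap I\ne\emptyset}|\tau_i|\;\|u\|_{L^2(I+[-k,k])}.
\end{equation}
The same estimates hold for splines with unit knot spacing on $\mathbb R$.

Put $y_i:=i+k/2$. For $0\le i\le n-k$ we have $b_i=b(\cdot-y_i)$, where $b$ is the centred cardinal B-spline:
\[
\widehat b=\sigma^k,\qquad\sigma(\xi):=\frac{\sin(\xi/2)}{\xi/2}.
\]
For real $\xi$ and $0\le\xi_0\le4$, we have $|\sigma(\xi)|\le\sigma(\xi_0)$ whenever $|\xi|\ge\xi_0$.

Let $\varphi$ be the $2\pi$-periodic function equal to $-\log\sigma$ on $[-\pi,\pi]$. On this interval $\varphi(\theta)\ge\theta^2/24$, and $\varphi'(\theta)=\frac1\theta-\frac12\cot\frac\theta2$ increases from $-1/\pi$ to $1/\pi$. Since $\sum_{m\in\mathbb Z}\sigma(\theta+2\pi m)^2=1$, for $|\theta|\le\pi$ the sum $\sum_m\sigma(\theta+2\pi m)^{2k}$ lies between $\sigma(\theta)^{2k}$ and $\frac{\pi^2}4\sigma(\theta)^{2k}$. By Plancherel's theorem,
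\begin{equation}\label{eq:symbol}
\Big\|\sum_{i=0}^{n-k}c_ib_i\Big\|^2\asymp\int_{-\pi}^{\pi}\Big|\sum_{i=0}^{n-k}c_i(e^{\im\theta})^i\Big|^2e^{-2k\varphi(\theta)}\,d\theta
\end{equation}
with absolute constants. We call $\sum_ic_iz^i$ the \emph{symbol} of this spline.

\subsection{Scaled Kronecker preconditioners}

The mass matrix has entries $[\M]_{\bi,\bj}=\int_{\widehat\Omega}\omega B_\bi B_\bj$. The choice $\omega=1$ gives $\Mp=\Mp_d\otimes\dots\otimes\Mp_1$. Our hypothesis on the weight is that of \cite{LST}.

\begin{ass}\label{ass:weight}
The weight $\omega$ is continuous and positive on $[0,1]^d$.
\end{ass}

For a continuous function $f$ on a cube, $\mu_f$ is its modulus of continuity with respect to the maximum norm. It is subadditive, so that $\mu_f(\lambda t)\le(1+\lambda)\mu_f(t)$. We set $\mu:=\mu_{\log\omega}$ and note that $\mu\le\log R$.

For a symmetric positive definite $\PP$, let $\kappa(\PP)$ be the spectral condition number of $\PP^{-1/2}\M\PP^{-1/2}$. We define
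\[
\kd:=\inf_{\Sc}\kappa(\Sc\Mp\Sc),\qquad\kk:=\inf_{\Sc,\K}\kappa(\Sc\K\Sc).
\]
Here $\Sc=\mathrm{diag}(s_\bi)$ is any real nonsingular diagonal matrix, and $\K=\K_d\otimes\dots\otimes\K_1$ has arbitrary symmetric positive definite factors of size $n+p$. Clearly $1\le\kk\le\kd\le R$.

\subsection{Oscillation across boundary layers}\label{sec:osc}

For $0<\delta<1/2$, let $\Pi_\delta$ send each point of $[0,1]$ to the nearest point of $[\delta,1-\delta]$. For $\delta\ge1/2$, let $\Pi_\delta\equiv1/2$. On $[0,1]^d$ the map acts componentwise. For a bounded function $f$ we set
\begin{align*}
\osc_\delta(f)&:=\sup\{f(\bx)-f(\bx'):\ \Pi_\delta\bx=\Pi_\delta\bx'\},\\
\osc^\otimes_\delta(f)&:=\inf_{g_1,\dots,g_d}\osc_\delta\Big(f-\sum_{l=1}^dg_l(x_l)\Big),
\end{align*}
where the $g_l$ are bounded univariate functions. Both quantities are nondecreasing in $\delta$. For $d=2$ and $\delta<1/2$, the nontrivial fibres of $\Pi_\delta$ are segments of length $\delta$ normal to the edges and squares of side $\delta$ at the corners. For $\delta\ge1/2$ the whole cube is one fibre.

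\subsection{The two-constants theorem}

We use the following consequence of the two-constants theorem \cite[Section 4.3]{Ransford1995}. Let $U\subset\mathbb C$ be a bounded domain, $E\subset U$ a closed disc or circular arc that is not a point, and $E'\subset U$ compact. Then there exists $\vartheta=\vartheta(U,E,E')\in(0,1)$ such that every bounded holomorphic $f$ on $U$ satisfies
\begin{equation}\label{eq:two}
\sup_{E'}|f|\le\big(\sup_E|f|\big)^{\vartheta}\big(\sup_U|f|\big)^{1-\vartheta}.
\end{equation}

\section{Multipliers near the boundary}\label{sec:rigid}

In this section we fix $a\in(0,1/\pi)$, and all constants depend only on $a$. We assume that $k$ and the integer $L$ satisfy
\begin{equation}\label{eq:large}
k\ge C_0,\qquad C_0k\le L\le n-k,
\end{equation}
for a sufficiently large $C_0$. Let $Y_L:=\mathrm{span}\{b_{-1},b_0,\dots,b_L\}$. The only non-cardinal function in this basis is $b_{-1}$, whose knots are $0,0,1,\dots,k-1$.

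Let $T$ be a multiplier on $Y_L$ with real entries $\tau_i$. Its norm is unchanged if complex coefficients are allowed, and $|\tau_i|\le\|T\|$. We study its Poisson (or Sz\'asz--Mirakyan) transform
\[
F(\zeta):=e^{-\zeta}\sum_{i=0}^L\tau_i\frac{\zeta^i}{i!}.
\]

\begin{lem}\label{lem:strip}
There exist $\rho\in(0,a)$, $a'>a$ and $B>0$ such that, with
\[
U:=\{w:\re w>-\rho,\ |\imag w|<\rho\}\cup\{w:\re w>B,\ |\imag w|<a'\},
\]
we have $|F(\zeta)|\le CL^{1/2}\|T\|$ for all $\zeta\in kU$ with $\re\zeta\le3L/4$.
\end{lem}

\begin{proof}
Fix $a<a'<a''<1/\pi$, and define $U^+$ like $U$ with $(2\rho,B-1,a'')$ in place of $(\rho,B,a')$. Let $\zeta=x+\im y\in kU^+$ with $x\le4L/5$. Choose $\theta\in(-\pi,\pi)$ with $y=-k\varphi'(\theta)$, and set
\[
\psi(\theta,t):=\varphi(\theta+t)-\varphi(\theta)-\varphi'(\theta)\sin t,\qquad E(t):=x(1-\cos t)+k\psi(\theta,t).
\]
The function $\psi(\theta,t)/t^2$ extends continuously to $(-\pi,\pi)\times[-\pi,\pi]$ and is at least $1/24$ for $\theta=0$. It is therefore at least $1/48$ for small $|\theta|$, and it is bounded for $|\varphi'(\theta)|\le a''$. Since $2t^2/\pi^2\le1-\cos t\le t^2/2$, we can choose $\rho$ small and $B$ large so that
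\begin{equation}\label{eq:E}
0\le E(t)\le CLt^2,\qquad|t|\le\pi.
\end{equation}

Let $q(z):=\exp(\zeta e^{-\im\theta}z)$. At $z=e^{\im(\theta+t)}$,
\[
|q(z)|\,e^{-k\varphi(\theta+t)}=e^{x-k\varphi(\theta)}e^{-E(t)}.
\]
Let $q_L$ be the Taylor polynomial of $q$ of degree $L$. For large $C_0$ we have $|\zeta|\le x+Ck\le9L/10$, and thus on the unit circle
\[
|q-q_L|\le\sum_{i>L}\frac{|\zeta|^i}{i!}\le(9/10)^Le^{10|\zeta|/9}\le e^{|\zeta|-cL}\le e^{x-k\varphi(\theta)}.
\]
By \eqref{eq:symbol} and \eqref{eq:E}, the spline with symbol $q_L$ has norm at most $Ce^{x-k\varphi(\theta)}$. The symbol of its image under $T$ takes the value $F(\zeta e^{\im t})q(z)$ at $z=e^{\im(\theta+t)}$. A second use of \eqref{eq:symbol} and \eqref{eq:E} gives
\begin{equation}\label{eq:arc}
\int_{|t|\le1/(2L)}|F(\zeta e^{\im t})|^2dt\le C\int_{-\pi}^\pi|F(\zeta e^{\im t})|^2e^{-2E(t)}dt\le C\|T\|^2.
\end{equation}

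Now let $\zeta_0\in kU$ with $\re\zeta_0\le3L/4$. Estimate \eqref{eq:arc} holds for every $\zeta$ in the disc $D$ of radius $1$ about $\zeta_0$. For $|t|\le1/(2L)$, the disc $e^{\im t}D$ contains the disc of radius $1/2$ about $\zeta_0$. By subharmonicity, $\frac\pi4|F(\zeta_0)|^2$ is at most the area integral of $|F(\zeta e^{\im t})|^2$ over $\zeta\in D$. Integrating in $t$ yields $|F(\zeta_0)|^2\le CL\|T\|^2$.
\end{proof}

The double knot enters in the next lemma.

\begin{lem}\label{lem:knot}
If $\tau_{-1}=0$, then $|F(\zeta)|\le CL^{1/2}\|T\|e^{-ck}$ for $|\zeta|\le ck$.
\end{lem}

\begin{proof}
We normalize $L^{1/2}\|T\|=1$. Let $N:=\lfloor\nu k\rfloor$, where the constant $\nu\in(0,\rho/8]$ is so small that $4^N\sigma(1/2)^{k-2}\le1$. Set $a_j:=F^{(j)}(0)$. Lemma \ref{lem:strip} and Cauchy's estimates give
\begin{equation}\label{eq:aj}
|a_j|\le Cj!\,(\rho k)^{-j}\quad(j\ge0),\qquad\text{hence}\qquad|a_j|\le C8^{-j}\quad(j<N).
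\end{equation}
Moreover $\tau_i=\sum_j\binom ija_j$ for $0\le i\le L$, by Leibniz's rule applied to $e^\zeta F(\zeta)$.

\paragraph*{Part I: a spline of small norm.}
Write $z=e^{-\im\xi}$ and $w=1-z$. The $k$-th distributional derivative of $b_{-1}$ is a combination of Dirac masses at $0,\dots,k-1$ and of the derivative of the Dirac mass at $0$. So $(\im\xi)^k\widehat b_{-1}(\xi)$ is a multiple of $\im\xi$ plus a polynomial in $w$ of degree less than $k$. It vanishes to order $k$ at $\xi=0$, where $\im\xi=\sum_{m\ge1}w^m/m$. Therefore
\[
(\im\xi)^k\,\widehat b_{-1}(\xi)=\alpha\Big(\im\xi-\sum_{m=1}^{k-1}\frac{w^m}m\Big)
\]
for some $\alpha\ne0$. For $0\le i\le L$ we have $(\im\xi)^k\widehat b_i(\xi)=z^iw^k$.

Let $u\in Y_L$ be $b_{-1}/\alpha$ minus the spline with symbol
\[
g_N(z):=\sum_{m=0}^{N-1}\frac{(1-z)^m}{k+m}.
\]
Then
\[
(\im\xi)^k\,\widehat u(\xi)=\im\xi-\sum_{m=1}^{k+N-1}\frac{w^m}m=\im\int_0^\xi(1-e^{-\im\eta})^{k+N-1}d\eta,
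\]
where the last identity is checked by differentiation. Treating $|\eta|\le1/2$ and $|\eta|\ge1/2$ separately, we see that $|1-e^{-\im\eta}|^N|\sigma(\eta)|^{k-2}\le2^{-N}$. The integrand is thus bounded by $2^{-N}|\eta|^{k-2}\min\{2,|\eta|\}$. It follows that $|\widehat u(\xi)|\le2^{-N}\min\{1,2/|\xi|\}$, and so $\|Tu\|\le\|u\|\le C2^{-N}$.

\paragraph*{Part II: an integral relation.}
Since $\tau_{-1}=0$, the spline $-Tu$ has symbol
\[
Q(z)=\sum_{j<N}a_j\frac{z^jg_N^{(j)}(z)}{j!}.
\]
Fix a constant $\xi_0\in(0,1/4]$ with $\sigma(\xi_0)^k\ge2^{-N/2}$. By \eqref{eq:symbol},
\begin{equation}\label{eq:Q}
\int_{-\xi_0}^{\xi_0}|Q(e^{-\im\xi})|^2d\xi\le C2^{-N}.
\end{equation}
For $|1-z|\le1/2$, the polynomial $g_N$ differs by at most $2^{1-N}$ from
\[
g(z):=\sum_{m\ge0}\frac{(1-z)^m}{k+m}=\int_0^1\frac{t^{k-1}\,dt}{1-t(1-z)}=\int_0^\infty\frac{(1+r)^{-k}}{r+z}\,dr.
\]
By Cauchy's estimates on discs of radius $1/4$ and \eqref{eq:aj}, replacing $g_N$ by $g$ changes $Q$ by at most $C2^{-N}$ on the arc in \eqref{eq:Q}. Differentiating under the integral sign, we find
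\[
\sum_{j<N}a_j\frac{z^jg^{(j)}(z)}{j!}=\frac1z\int_0^\infty\frac{G(r/z)}{(1+r)^k}\,dr,\qquad G(v):=\sum_{j<N}\frac{(-1)^ja_j}{(1+v)^{j+1}}.
\]
By \eqref{eq:aj}, $|G(v)|\le C$ for $|1+v|\ge1/4$. On our arc $\re(r/z)\ge0$, so the range $r>1/4$ contributes at most $Ce^{-ck}$. Consequently the function
\[
\Psi(v):=\int_0^{1/4}(1+r)^{-k}G(rv)\,dr,
\]
which is holomorphic and bounded by $C$ for $|v|<3$, satisfies
\[
\int_{-\xi_0}^{\xi_0}|\Psi(e^{\im\xi})|^2d\xi\le Ce^{-ck}.
\]

\paragraph*{Part III: inversion.}
Since $|\Psi'|\le C$ on the unit circle, the last integral is at least $c\max_{|\xi|\le\xi_0}|\Psi(e^{\im\xi})|^3$. Hence $\Psi$ is exponentially small on the arc. By \eqref{eq:two}, there is $c_1>0$ such that $|\Psi|\le Ce^{-c_1k}$ on the closed unit disc.

Write $G(v)=\sum_jG_jv^j$ near $0$, and let $r_0:=\min\{1/8,c_1/4\}$. The $j$-th Taylor coefficient of $\Psi$ is $G_j\int_0^{1/4}r^j(1+r)^{-k}dr$. Restricting this integral to $[r_0,2r_0]$ gives
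\[
|G_j|\,r_0^{j+1}e^{-2r_0k}\le Ce^{-c_1k},\qquad j\ge0.
\]
Therefore $|G(v)|\le Ce^{-c_1k/2}$ for $|v|\le r_0/2$. Applying \eqref{eq:two} in the annulus $1/4<|1+v|<4$, we get $|G|\le Ce^{-c_2k}$ on the circle $|1+v|=1$, for some $c_2>0$. The numbers $(-1)^ja_j$, $j<N$, are Laurent coefficients of $G$ on this circle, so $|a_j|\le Ce^{-c_2k}$ for $j<N$. Using \eqref{eq:aj} for $j\ge N$, we conclude that
\[
|F(\zeta)|\le Ce^{-c_2k}e^{|\zeta|}+C2^{-N}\le Ce^{-ck}\qquad\text{for }|\zeta|\le\tfrac12\min\{\rho,c_2\}k.\qedhere
\]
\end{proof}

For a nonsingular multiplier $S$ on $Y_L$ we set $\chi(S):=\|S\|^2\|S^{-1}\|^2$. We can now prove the unique continuation property.

\begin{thm}\label{thm:rigid}
Let $0<a<1/\pi$. There exist $c,C,C_0>0$, depending only on $a$, such that under \eqref{eq:large} every nonsingular multiplier $S$ on $Y_L$ with real entries $s_i$ satisfies
\[
|\log s_i^2-\log s_0^2|\le CL\,(\chi(S)-1)\exp\big(-ck\,e^{-\pi i/(2ak)}\big),\qquad0\le i\le2L/3.
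\]
\end{thm}

\begin{proof}
First let $T\ne0$ be a real multiplier with $\tau_{-1}=0$. Put $x_0:=(B+1)k$ and $x_1:=3L/4$. We apply \eqref{eq:two} to $w\mapsto F(kw)$ on $U\cap\{\re w<B+2\}$. By Lemmas \ref{lem:strip} and \ref{lem:knot}, $|F|\le CL^{1/2}\|T\|e^{-ck}$ on $[0,x_0]$ and on the left side of the rectangle $[x_0,x_1]\times[-ak,ak]$. On the whole rectangle $|F|\le CL^{1/2}\|T\|$. The maximum principle gives, in the rectangle,
\[
\log\frac{|F(x+\im y)|}{CL^{1/2}\|T\|}\le-ck\cos\Big(\frac{\pi y}{2ak}\Big)\frac{\sinh\big(\pi(x_1-x)/(2ak)\big)}{\sinh\big(\pi(x_1-x_0)/(2ak)\big)}.
\]
For $x\le2L/3$ the last quotient is at least $\frac12e^{-\pi x/(2ak)}$. Hence
\begin{equation}\label{eq:Freal}
|F(x)|\le CL^{1/2}\|T\|\exp\big(-ck\,e^{-\pi x/(2ak)}\big),\qquad0\le x\le2L/3.
\end{equation}

Next let $T$ be any real multiplier. We apply \eqref{eq:Freal} at $x=i$ to $(T-\tau_{-1}\mathrm{Id})^2$, whose norm is at most $4\|T\|^2$. All terms of its Poisson transform are nonnegative, and $e^{-i}i^i/i!\ge cL^{-1/2}$. Keeping only the $i$-th term and taking square roots, we obtain
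\begin{equation}\label{eq:point}
|\tau_i-\tau_{-1}|\le CL^{1/2}\|T\|\exp\big(-ck\,e^{-\pi i/(2ak)}\big),\qquad0\le i\le2L/3.
\end{equation}

Finally, let $\alpha:=\|S^{-1}\|^{-2}$ and $\chi:=\chi(S)$. Let $X$ be the matrix of $S^2$ in the Gram--Schmidt orthonormalization of $b_{-1},\dots,b_L$. It is upper triangular, and its singular values and its diagonal entries $s_i^2$ lie in $[\alpha,\alpha\chi]$. The singular value decomposition shows that
\[
\|X^T-\alpha^2X^{-1}\|\le\alpha(\chi-\chi^{-1})\le2\alpha(\chi-1).
\]
The strictly lower triangular part of $X^T-\alpha^2X^{-1}$ equals that of $X^T$. Passing through the Frobenius norm, we get
\[
\|S^2-\alpha\,\mathrm{Id}\|\le(1+2\sqrt{L+2})\,\alpha(\chi-1).
\]
The claim follows from \eqref{eq:point} with $T=S^2-\alpha\,\mathrm{Id}$, used at the indices $i$ and $0$, since $|\log s_i^2-\log s_0^2|\le|s_i^2-s_0^2|/\alpha$.
\end{proof}

\section{Lower bound on a patch}\label{sec:lower}

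We apply Theorem \ref{thm:rigid} along the lines of the tensor-product grid. For a transversal index $\bj=(j_2,\dots,j_d)$, let $S_\bj$ be the multiplier on $Y_L$ with entries $s_{(i,\bj)}$.

\begin{lem}\label{lem:lines}
Let $\PP=\Sc\K\Sc$, $0\le L\le n-k$ and $\chi_0:=\kappa(\PP)e^{\mu((L+k)h)}$. Then $\chi(S_{\mathbf0}^{-1}S_\bj)\le\chi_0^2$ for every $\bj$. If $\K=\Mp$, then also $\chi(S_\bj)\le\chi_0$.
\end{lem}

\begin{proof}
We evaluate the quadratic forms of $\M$ and $\PP$ on the functions $v(nx_1)\prod_{l\ge2}b_{j_l}(nx_l)$ with $v\in Y_L$. They are supported in $x_1\le(L+k)h$. So the first form is a constant times $\|v\|^2$, up to a factor between $1$ and $e^{\mu((L+k)h)}$. The second form is a constant times $q(S_\bj v)$, where $q$ is the quadratic form of $\K_1$. Hence there is $\beta_\bj>0$ with
\[
\beta_\bj\|v\|^2\le q(S_\bj v)\le\chi_0\beta_\bj\|v\|^2,\qquad v\in Y_L.
\]
If $\K=\Mp$, then $q=h\|\cdot\|^2$, and the second claim follows. In general, the inequality for the index $\mathbf0$ and the function $S_{\mathbf0}^{-1}S_\bj v$ has the same middle term. Comparing the two gives the first claim.
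\end{proof}

\begin{thm}\label{thm:lower}
Under Assumptions \ref{ass:mesh} and \ref{ass:weight}, for every $\varepsilon\in(0,1)$ there exists $C=C(\varepsilon,d,R)$ such that, for all $p,n\ge1$ and with $\ell$ as in \eqref{eq:ell},
\begin{align*}
\log\kd&\ge\osc_{(1-\varepsilon)\ell}(\log\omega)-C\mu(kh),\\
\log\kk&\ge\osc^\otimes_{(1-\varepsilon)\ell}(\log\omega)-C\mu(kh).
\end{align*}
\end{thm}

\begin{proof}
Let $\delta:=(1-\varepsilon)\ell$. Both oscillations are at most $\mu(\min\{2\delta,1\})$. If $k$ or $n/k$ is bounded, this is at most $C\mu(kh)$ and there is nothing to prove. We therefore take $k$ and $n/k$ large, depending on $\varepsilon$.

Let $\PP=\Sc\K\Sc$, where $\K=\Mp$ for the first inequality. We may assume that $\log\kappa(\PP)\le\mu(2\delta)$, since otherwise $\kappa(\PP)$ satisfies the bound. Choose
\[
a:=\frac{1-\varepsilon/2}\pi,\qquad L:=\min\{n-k,k^2\},\qquad m:=n\min\{\delta,1/2\}+1.
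\]
Then \eqref{eq:large} holds and $m\le2L/3$. Since $n\delta=(1-\varepsilon)\frac2{\pi^2}k\log k$, we also have
\[
k\,e^{-\pi m/(2ak)}\ge c\,k^{\varepsilon/2}.
\]
The number $\chi_0$ of Lemma \ref{lem:lines} satisfies $\chi_0\le R^2$ and $\log\chi_0\le Ck\mu(kh)$. Thus $\chi_0^2-1\le Ck\mu(kh)$.

For the first and the second inequality, respectively, define
\[
t(\bi):=\log s_\bi^2,\qquad\qquad t(\bi):=\log s_\bi^2-\sum_{l=1}^d\log s^2_{i_l\mathbf e_l},
\]
where $\mathbf e_l$ is the $l$-th unit multi-index. Theorem \ref{thm:rigid}, applied to $S_\bj$ or to $S_{\mathbf0}^{-1}S_\bj$, gives
\[
|t(i,\bj)-t(0,\bj)|\le Ck^3e^{-ck^{\varepsilon/2}}\mu(kh)\le C\mu(kh),\qquad0\le i\le m.
\]
By the reflection $i\mapsto n-k-i$ the same holds at the other end of each line, and by symmetry it holds in every direction.

To $\bx\in[0,1]^d$ we associate the index $\bi(\bx)$ with components $\lfloor(n-k)x_l\rfloor$. Changing one coordinate at a time, and passing through the value $1/2$ if $\delta\ge1/2$, we obtain
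\begin{equation}\label{eq:tosc}
\osc_\delta(t\circ\bi)\le C\mu(kh).
\end{equation}

It remains to compare diagonal entries. By the Kronecker structure,
\[
\log\frac{[\PP]_{\bi,\bi}}{[\Mp]_{\bi,\bi}}=t(\bi)+\sum_{l=1}^dg_l(i_l)
\]
for suitable univariate sequences $g_l$, which vanish in the first case. For $\bi=\bi(\bx)$, the support of $B_\bi$ lies within distance $2kh$ of $\bx$. So $\log([\M]_{\bi,\bi}/[\Mp]_{\bi,\bi})$ differs from $\log\omega(\bx)$ by at most $\mu(2kh)$. The ratios $[\M]_{\bi,\bi}/[\PP]_{\bi,\bi}$ are Rayleigh quotients, so their logarithms lie in an interval of length $\log\kappa(\PP)$. Together with \eqref{eq:tosc}, this gives
\[
\osc_\delta\Big(\log\omega-\sum_lg_l(\lfloor(n-k)x_l\rfloor)\Big)\le\log\kappa(\PP)+C\mu(kh).\qedhere
\]
\end{proof}

\section{Scalings that attain the lower bound}\label{sec:upper}

\subsection{Modulation of spline coefficients}

The half-width $k/\pi$ found in Lemma \ref{lem:strip} is also the right one for an upper bound. Since we work on a bounded interval, we need a local form of this fact.

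\begin{lem}\label{lem:mod}
For every $a>1/\pi$ there exist $A\ge4$ and $C$ with the following property. Let $u=\sum_{i\in\mathbb Z}c_ib(\cdot-y_i)$, $x_0\in\mathbb R$, and $\eta\in\mathbb C$ with $|\imag\eta|\le1/k$. Then
\[
\Big\|\sum_ic_ie^{\im\eta(y_i-x_0)}b(\cdot-y_i)\Big\|_{L^2(x_0-k,x_0+k)}\le Ce^{ak|\re\eta|}\|u\|_{L^2(x_0-Ak,x_0+Ak)}.
\]
\end{lem}

\begin{proof}
For bounded $k$ the claim follows from \eqref{eq:crude}, so let $k$ be large. Since $|\sigma'/\sigma|\le1/\pi$ on $[-\pi,\pi]$, there is $\rho\in(0,1/10)$ such that $|\sigma'/\sigma|\le a$ in the complex $2\rho$-neighbourhood of $[-\pi-6\rho,\pi+6\rho]$.

It suffices to treat $|\eta|\le\rho$. Indeed, reducing $\re\eta$ modulo $2\pi$ to $[-\pi,\pi]$ does not change the left-hand side. The modulation by $\eta$ is then a product of $\lceil4/\rho\rceil$ equal modulations of size at most $\rho$. We apply the estimate to each factor, covering the interval at hand by a bounded number of intervals of length $2k$. This only enlarges $A$ and $C$.

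After a translation of the lattice $(y_i)$ we may take $x_0=0$. Normalize $\|u\|_{L^2(-Ak,Ak)}=1$, and set to zero the coefficients of all B-splines not supported in $[-Ak,Ak]$. This changes neither the left-hand side nor the values of $u$ for $|x|\le(A-1)k$. By \eqref{eq:deboor},
\[
\|u\|_{L^2(\mathbb R)}\le\|(c_i)\|_{\ell^2}\le C_1^k,\qquad\|u\|_{L^2(|x|\le(A-1)k)}\le1,
\]
with $C_1$ independent of $A$.

\paragraph*{Part I: cutoffs.}
We use the classical cutoffs obtained by repeated convolution \cite[Sections 1.3--1.4]{Hormander1983}. Convolve the indicator functions of $[-\pi,\pi]$ and of $[-\pi-5\rho,\pi+5\rho]$ with $k$ copies of the uniform probability density on $[-\rho/k,\rho/k]$. Call the results $\psi_0$ and $\psi_1$. Their derivatives of order $j\le k$ are bounded by $(k/\rho)^j$. Set
\[
m_0:=\psi_0\,\sigma^{-k},\qquad m_1:=\psi_1\,\sigma(\cdot+\eta)^k\sigma^{-k},\qquad m_2:=\psi_1\,\sigma(\cdot+\eta)^k.
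\]
In each product, the factor multiplying the cutoff is holomorphic and bounded by $C^k$ in the $\rho$-neighbourhood of the support. Cauchy's estimates, Leibniz's rule and $k$ integrations by parts give $|m_j^\vee(x)|\le(C_2k/|x|)^k$ for $j=0,1,2$, with $C_2$ independent of $A$.

We choose $A$ so large that this majorant, restricted to $|x|\ge Ak/4$, has norm at most $k^{-1}C_1^{-k}$, both in $L^2$ and in $\ell^2$ of any unit lattice. In every convolution of an $m_j^\vee$ with $u$ or with $(c_i)$, the distances of at least $Ak/4$ then contribute at most $1/k$ pointwise.

\paragraph*{Part II: the coefficients.}
Let $\widehat c(\xi):=\sum_ic_ie^{-\im\xi y_i}$, so that $\widehat u=\widehat c\,\sigma^k$. The $2\pi$-translates of $\psi_0$ sum to one, so $\psi_0^\vee$ equals $1$ at $0$ and vanishes at the other integers. Hence $c_i=(m_0^\vee*u)(y_i)$. Splitting $u$ at $|x|=(A-1)k$, we obtain
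\begin{equation}\label{eq:coef}
|c_i|\le\|m_0^\vee\|+1/k\le C\sigma(\pi+\rho)^{-k},\qquad|y_i|\le Ak/2.
\end{equation}

\paragraph*{Part III: the modulated spline.}
Let $v$ be the spline on the left-hand side of the claim. The Fourier transform of $e^{-\im\eta x}v(x)$ is $\widehat c\,\sigma(\cdot+\eta)^k$. Therefore
\[
e^{-\im\eta x}v(x)=(m_1^\vee*u)(x)+\sum_ic_i\,r(x-y_i),\qquad\widehat r:=(1-\psi_1)\,\sigma(\cdot+\eta)^k.
\]
By the choice of $\rho$, we have $|m_1|\le e^{ak|\eta|}$. Splitting $u$ as before, the first term has norm at most $e^{ak|\eta|}+1$ in $L^2(-k,k)$.

Where $\psi_1(\xi)\ne1$ we have $|\xi+\re\eta|\ge\pi+3\rho$. There $|\sigma(\xi+\eta)|\le\min\{\sigma(\pi+2\rho),C/|\xi|\}$ for large $k$, and so $|r|\le C\sigma(\pi+2\rho)^k$ on $\mathbb R$. Moreover $r=-m_2^\vee$ outside the support of $b$. By \eqref{eq:coef} and Part I, for $|x|\le k$ the second term is bounded by
\[
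Ck\Big(\frac{\sigma(\pi+2\rho)}{\sigma(\pi+\rho)}\Big)^k+\frac1k\le\frac Ck.
\]
The claim follows because $|e^{\im\eta x}|\le e$ on $(-k,k)$ and $k|\eta|\le k|\re\eta|+1$.
\end{proof}

\subsection{Construction of the scaling}

Fix $\varepsilon\in(0,1)$, let $\delta:=(1+\varepsilon)\ell$, and assume $\delta<1/2$. Put
\[
\Lambda:=n\delta,\qquad\beta:=\Big(1+\frac\varepsilon2\Big)\frac{2k}{\pi^2},\qquad\Phi(y):=\frac{\exp(-\cosh(y/\beta))}{\beta\int_{\mathbb R}\exp(-\cosh t)\,dt}.
\]
Then $e^{\Lambda/\beta}=k^{1+\varepsilon'}$ for some $\varepsilon'>0$ depending only on $\varepsilon$. The double exponential kernel $\Phi$ is modelled on the extremal function of the Phragm\'en--Lindel\"of principle in a strip.

Divide $\mathbb R$ into $J_0=(-\infty,\Lambda]$, intervals $J_1,\dots,J_{m-1}$ of length at most $k$, and $J_m=[n-\Lambda,\infty)$. Choose $z_r\in J_r\cap[\Lambda,n-\Lambda]$. Let $E_r$ be the multiplier with entries $\int_{J_r}\Phi(y_i-y)\,dy$, for $-p\le i\le n-1$, so that $\sum_rE_r=\mathrm{Id}$. Given a continuous positive function $\gamma$ on $[\delta,1-\delta]^d$, we define the positive diagonal matrix
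\begin{equation}\label{eq:S}
\Sc_\gamma:=\sum_{r_1,\dots,r_d}\gamma(hz_{r_1},\dots,hz_{r_d})\,E_{r_d}\otimes\dots\otimes E_{r_1}.
\end{equation}
It acts on splines through their coefficients.

\begin{prop}\label{prop:mult}
There exists $C=C(\varepsilon,d)$ such that every $u\in\mathrm{span}\{B_\bi\}$ satisfies
\[
\|\Sc_\gamma u-(\gamma\circ\Pi_\delta)\,u\|\le C\mu_\gamma(kh)\|u\|.
\]
\end{prop}

\begin{proof}
We rescale the patch to $[0,n]^d$ and write $\Pi$ for the nearest-point map onto $[\Lambda,n-\Lambda]$. Let $A$ be given by Lemma \ref{lem:mod} for $a=(1+\varepsilon/8)/\pi$. Divide $[0,n]$ into $\lceil n/k\rceil$ equal intervals $I$ with midpoints $x_I$, and let $I^+:=[0,n]\cap(x_I-Ak,x_I+Ak)$. We claim that there are numbers $\nu_{I,r}$ such that, for all univariate splines $v$,
\begin{equation}\label{eq:nu}
\|E_rv\|_{L^2(I)}\le\nu_{I,r}\|v\|_{L^2(I^+)},\qquad\sum_r\nu_{I,r}\Big(1+\frac{|z_r-\Pi x_I|}k\Big)\le C.
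\end{equation}

Suppose first that $(A+1)k\le x_I\le n-(A+1)k$. Then only cardinal B-splines meet $I^+$. Let $a_1:=(1+\varepsilon/4)/\pi$. Since $a_1k/\beta$ is a constant smaller than $\pi/2$,
\[
|\Phi(y)|\le Ck^{-1}\exp\big(-c\cosh(\re y/\beta)\big),\qquad|\imag y|\le a_1k.
\]
Shifting the contour gives $|\widehat\Phi(\eta)|\le Ce^{-a_1k|\re\eta|}$ for $|\imag\eta|\le1/k$. By Fourier inversion,
\[
\Phi(y_i-y)=\frac1{2\pi}\int_{\imag\eta=\pm1/k}\widehat\Phi(\eta)\,e^{\im\eta(x_I-y)}\,e^{\im\eta(y_i-x_I)}\,d\eta,
\]
where we take the sign of $x_I-y$. By Lemma \ref{lem:mod}, and because $a_1>a$, we may take
\[
\nu_{I,r}=\frac Ck\int_{J_r}e^{-|y-x_I|/k}dy.
\]
Since $|z_r-\Pi x_I|\le k+|y-x_I|$ for $y\in J_r$, this proves \eqref{eq:nu}.

Suppose next that $x_I<(A+1)k$; the other end is treated in the same way. The B-splines that meet $I$ have $y_i\le(A+2)k$. For these indices and $y\ge\Lambda$,
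\[
\Phi(y_i-y)\le Ck^{-1}\exp\big(-ck^{1+\varepsilon'}e^{(y-\Lambda)/\beta}\big).
\]
For $r\ge1$, by \eqref{eq:crude}, we may take for $\nu_{I,r}$ the integral of this bound over $J_r$, multiplied by $C^k$. Since $|z_r-\Pi x_I|\le Ck+y-\Lambda$ on $J_r$, the terms with $r\ge1$ in \eqref{eq:nu} sum to at most $C^k\exp(-ck^{1+\varepsilon'})$, which is bounded in $k$. As $E_0=\mathrm{Id}-\sum_{r\ge1}E_r$, we may take $\nu_{I,0}=1+\sum_{r\ge1}\nu_{I,r}$, and $|z_0-\Pi x_I|\le Ck$. This completes the proof of \eqref{eq:nu}.

Now let $Q=I_1\times\dots\times I_d$ have centre $\bx_Q$, and let $Q^+:=I_1^+\times\dots\times I_d^+$ and $\gamma_Q:=\gamma(h\Pi\bx_Q)$. We have
\[
|\gamma(hz_{r_1},\dots,hz_{r_d})-\gamma_Q|\le\mu_\gamma(kh)\prod_l\Big(1+\frac{|z_{r_l}-\Pi x_{I_l}|}k\Big).
\]
Using $\sum_rE_r=\mathrm{Id}$, and \eqref{eq:nu} in one variable at a time, we get
\[
\|\Sc_\gamma u-\gamma_Qu\|_{L^2(Q)}\le C\mu_\gamma(kh)\|u\|_{L^2(Q^+)}.
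\]
On $Q$ we also have $|\gamma(h\Pi\bx)-\gamma_Q|\le\mu_\gamma(kh)$. The boxes $Q^+$ have bounded overlap, so summing the squares proves the proposition.
\end{proof}

\subsection{The upper bound}

It remains to choose $\gamma$ and the Kronecker factors. The next lemma adapts two standard devices: the levelling of Diliberto and Straus \cite{Diliberto1951} and McShane's extension formula \cite{McShane1934}.

\begin{lem}\label{lem:reg}
Let $f$ be continuous on $[0,1]^d$ and let $\delta>0$.
\begin{enumerate}
\item[(i)] The infimum defining $\osc^\otimes_\delta(f)$ may be restricted to continuous $g_l$ with $\mu_{g_l}\le2\mu_f$.
\item[(ii)] If $\delta<1/2$, there is $\tilde f$ on $[\delta,1-\delta]^d$ with $0\le f-\tilde f\circ\Pi_\delta\le\osc_\delta(f)$ and $\mu_{\tilde f}\le\lambda\mu_f$, where $\lambda:=2/(1-2\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Given bounded $g_l$, let $o:=\osc_\delta(f-\sum_lg_l)$, and let $f_0(\boldsymbol z)$ be the infimum of $f-\sum_lg_l$ on the fibre over $\boldsymbol z$. Then
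\[
0\le f-\sum_lg_l-f_0\circ\Pi_\delta\le o.
\]
Replace $g_1(x_1)$ by the infimum of $f-\sum_{l\ne1}g_l-f_0\circ\Pi_\delta$ over the other variables. This does not decrease $g_1$, and both inequalities are preserved. On each fibre of the univariate map $\Pi_\delta$, the new $g_1$ is an infimum of functions with modulus at most $\mu_f$, so it has this property too. Repeat the operation for $l=2,\dots,d$. Finally replace each $g_l$ by $g_l-g_l\circ\Pi_\delta$, which does not affect $\osc_\delta$. The resulting functions vanish on $\Pi_\delta([0,1])$ and have modulus at most $2\mu_f$.

(ii) Let $t:=|\Pi_\delta\bx-\Pi_\delta\bx'|_\infty$. If $t<1-2\delta$, no pair of coordinates $x_l,x_l'$ lies in opposite layers, and the two points can be brought into one fibre by moving each of them by at most $t$. If $t=1-2\delta$, then $\mu_f(1)\le\lambda\mu_f(t)$. In both cases
\[
f(\bx)-f(\bx')\le\osc_\delta(f)+\lambda\mu_f(t).
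\]
Therefore $\tilde f(\boldsymbol z):=\min_{\bx'}\big[f(\bx')+\lambda\mu_f(|\boldsymbol z-\Pi_\delta\bx'|_\infty)\big]$ satisfies the two inequalities. The bound on its modulus follows from the subadditivity of $\mu_f$.
\end{proof}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:mesh} and \ref{ass:weight}, for every $\varepsilon\in(0,1)$ there exists $C=C(\varepsilon,d,R)$ such that, for all $p,n\ge1$ and with $\ell$ as in \eqref{eq:ell},
\begin{align*}
\log\kd&\le\osc_{(1+\varepsilon)\ell}(\log\omega)+C\mu(kh),\\
\log\kk&\le\osc^\otimes_{(1+\varepsilon)\ell}(\log\omega)+C\mu(kh).
\end{align*}
\end{thm}

\begin{proof}
Since $\varepsilon$ is arbitrary, it suffices to prove the bounds with the width $\delta':=(1+\varepsilon)^2\ell$. Since $\kk\le\kd\le R$, we may assume that $\mu(kh)$ is smaller than a constant depending on $\varepsilon$, $d$ and $R$.

For the first bound let $g_l=0$. For the second let $g_l$ be arbitrary with $\mu_{g_l}\le2\mu$. Set
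\[
f:=\log\omega-\sum_lg_l(x_l),\qquad w:=\prod_le^{g_l(x_l)},
\]
so that $\omega=we^f$ and $\mu_f\le(2d+1)\mu$. Let $\K$ be the mass matrix with weight $w$, and let $\|\cdot\|_w$ be the weighted $L^2$-norm. The matrix $\K$ is a Kronecker product, and it equals $\Mp$ in the first case.

If $\delta'\ge1/2$, then $\log\kappa(\K)\le\max f-\min f=\osc_{\delta'}(f)$.

If $\delta'<1/2$, then $\delta:=(1+\varepsilon)\ell$ satisfies $1-2\delta\ge\varepsilon/2$. Take $\tilde f$ from Lemma \ref{lem:reg}(ii) and put $\gamma:=e^{\tilde f/2}$. The ratios $\max\gamma/\min\gamma$ and $\max w/\min w$ are at most $C$, and $\mu_\gamma\le C\mu\min\gamma$. Proposition \ref{prop:mult} gives
\[
\|\Sc_\gamma u-(\gamma\circ\Pi_\delta)u\|_w\le C\mu(kh)\,\|(\gamma\circ\Pi_\delta)u\|_w.
\]
Moreover $\|(\gamma\circ\Pi_\delta)u\|_w^2=\int\omega\,e^{\tilde f\circ\Pi_\delta-f}u^2$ lies between $e^{-\osc_\delta(f)}\int\omega u^2$ and $\int\omega u^2$. As $\|\Sc_\gamma u\|_w^2$ is the quadratic form of $\Sc_\gamma\K\Sc_\gamma$, we obtain
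\[
\log\kappa(\Sc_\gamma\K\Sc_\gamma)\le\osc_\delta(f)+2\log\frac{1+C\mu(kh)}{1-C\mu(kh)}\le\osc_{\delta'}(f)+C\mu(kh).
\]
This proves the first bound. The second follows by taking the infimum over the $g_l$ and using Lemma \ref{lem:reg}(i).
\end{proof}

Since $\mu(kh)\le2\mu(hp)$, Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:main}.

\begin{rem}
The Kronecker factors used in Theorem \ref{thm:upper} are univariate weighted mass matrices of bandwidth $p$. Once set up, the preconditioner is applied by two diagonal scalings and banded univariate solves. This takes $O(pN_{\mathrm{dof}})$ operations, with $N_{\mathrm{dof}}=(n+p)^d$, as in \cite[Section 5]{LST}. The lower bound, by contrast, also covers dense factors.
\end{rem}

\section{Consequences and examples}\label{sec:examples}

In this section $\omega$ is fixed, Assumptions \ref{ass:mesh} and \ref{ass:weight} remain in force, and constants may depend on $\omega$.

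\subsection{Fine and coarse meshes}

For $\omega\in C^1([0,1]^d)$ define
\begin{align*}
\Gamma&:=\max_{\bx\in\partial\widehat\Omega}\ \sum_{l:\,x_l\in\{0,1\}}|\partial_l\log\omega(\bx)|,\\
\Gamma^\otimes&:=\min_{\alpha}\max_{\bx\in\partial\widehat\Omega}\ \sum_{l:\,x_l\in\{0,1\}}|\partial_l\log\omega(\bx)-\alpha_{l,x_l}|,
\end{align*}
where the minimum is over the $2d$ real numbers $\alpha_{l,0},\alpha_{l,1}$. Thus $\Gamma>0$ unless the normal derivative of $\omega$ vanishes on every face.

\begin{cor}\label{cor:fine}
Let $\omega\in C^1([0,1]^d)$. If $p\to\infty$ and $hp\log p\to0$, then
\[
\frac{\kd-1}{hp\log p}\to\frac{2\Gamma}{\pi^2},\qquad\frac{\kk-1}{hp\log p}\to\frac{2\Gamma^\otimes}{\pi^2}.
\]
\end{cor}

\begin{proof}
For small $\delta$, a nontrivial fibre of $\Pi_\delta$ is a box with side $\delta$ in some directions and side zero in the others. It contains a boundary point whose coordinates belong to $\{0,1\}$ in exactly the former directions. Conversely, every boundary point is within $2\delta$ of such a point with the same coordinates in $\{0,1\}$. On the fibres $\log\omega$ agrees with its linearization up to a uniform error $o(\delta)$. Hence $\osc_\delta(\log\omega)=(\Gamma+o(1))\delta$.

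Taking each $g_l$ affine on the two layers, with slopes $\alpha_{l,0}$ and $\alpha_{l,1}$, gives $\osc^\otimes_\delta(\log\omega)\le(\Gamma^\otimes+o(1))\delta$. The reverse inequality follows by looking only at the vertices of the fibres, where an arbitrary $g_l$ agrees with a function affine on each layer. Finally $\mu(kh)=O(kh)=o(\ell)$. We apply Theorems \ref{thm:lower} and \ref{thm:upper} and let $\varepsilon\to0$.
\end{proof}

\begin{cor}\label{cor:coarse}
Let $\varepsilon>0$. If $hp\to0$ and $n\le(4/\pi^2-\varepsilon)\,p\log p$, then $\kd\to R$.
\end{cor}

\begin{proof}
We have $(1-\varepsilon_1)\ell\ge1/2$ for some fixed $\varepsilon_1\in(0,1)$. Theorem \ref{thm:lower} gives $\log R-C\mu(kh)\le\log\kd\le\log R$.
\end{proof}

In this regime the unscaled matrix $\Mp$ is asymptotically optimal among all its diagonal scalings. If $R>1$, the bound $(R+1)^2/(4R)<R$ of \cite{Owezarek2026} shows that the weight-adjusted preconditioner eventually has a smaller condition number than all of them.

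\subsection{The scaling of Loli, Sangalli and Tani}

The preconditioner of \cite{LST} is $\PP_{\mathrm{LST}}=\Sc\Mp\Sc$ with $s_\bi^2=[\M]_{\bi,\bi}/[\Mp]_{\bi,\bi}$. This scaling follows the weight inside the boundary layer, and Theorem \ref{thm:rigid} shows the cost of doing so.

\begin{cor}\label{cor:LST}
Let $\omega\in C^1([0,1]^d)$ with $\Gamma>0$. There exists $c>0$ such that
\[
\kappa(\PP_{\mathrm{LST}})\ge1+he^{cp}\qquad\text{whenever }p\ge1/c\text{ and }hp\le c.
\]
\end{cor}

\begin{proof}
By symmetry we may assume that $\partial_1\omega(\bx^*)\ne0$ at a point with $x_1^*=0$. Write $\bi(\bx^*)=(0,\bj)$, with $\bi(\cdot)$ as in the proof of Theorem \ref{thm:lower}. The difference $s^2_{(1,\bj)}-s^2_{(0,\bj)}$ is an average of $\omega(\bx+h\mathbf e_1)-\omega(\bx)$ over points $\bx$ within $2kh$ of $\bx^*$. For small $kh$ it follows that $|\log s^2_{(1,\bj)}-\log s^2_{(0,\bj)}|\ge ch$. Theorem \ref{thm:rigid} with $a=1/4$, $L=\lceil C_0k\rceil$ and $i=1$, combined with Lemma \ref{lem:lines}, gives
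\[
ch\le Ck\,e^{-ck}\big(\kappa(\PP_{\mathrm{LST}})e^{Ckh}-1\big).
\]
Hence $\kappa(\PP_{\mathrm{LST}})-1\ge h(ck^{-1}e^{ck}-Ck)$, which implies the claim with a smaller $c$.
\end{proof}

\subsection{A bilinear kite}

The map $\boldsymbol F(\bx)=(x_1+x_1x_2,\,x_2+x_1x_2)$ parametrizes the kite with vertices $(0,0)$, $(1,0)$, $(2,2)$, $(0,1)$. Here $\omega=1+x_1+x_2$, $R=3$ and $\partial_1\log\omega=\partial_2\log\omega=1/\omega$. So $\Gamma=2$, attained at the origin.

We claim that $\Gamma^\otimes=1/3$. The choice $\alpha_{l,0}=5/6$, $\alpha_{l,1}=1/2$ attains this value. For any choice, the sums at the three corners $(0,0)$, $(0,1)$, $(1,0)$ add up to at least
\[
\sum_{l=1}^2\big(|1-\alpha_{l,0}|+|\tfrac12-\alpha_{l,0}|\big)\ge1,
\]
so one of them is at least $1/3$. Corollaries \ref{cor:fine} and \ref{cor:LST} now give the statements about the kite made in the Introduction.

For this weight $\osc_\delta(\log\omega)=\log(1+2\delta)$ when $\delta<1/2$. If $p\to\infty$ and $\ell\to\lambda<\infty$, Theorems \ref{thm:lower} and \ref{thm:upper} therefore give
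\[
\kd\to\begin{cases}1+2\lambda&\text{if }\lambda<1/2,\\3&\text{if }\lambda>1/2.\end{cases}
\]
The limit jumps from $2$ to $3$ when opposite layers meet. In particular, the constant $4/\pi^2$ in Corollary \ref{cor:coarse} cannot be increased.

\begin{rem}
These statements concern large degrees and do not conflict with the experiments of \cite{LST}, where $p\le6$. The width $\ell$ exceeds the length $kh$ of a B-spline support only for $k>e^{\pi^2/2}\approx139$, and we have not computed the constant in Corollary \ref{cor:LST}. What the results exclude is an extension of the observed linear behaviour to all degrees.
\end{rem}

\section{Conclusions}\label{sec:concl}

For maximally smooth splines on a uniform mesh and a continuous positive weight, we have characterized the best condition number that a diagonally scaled Kronecker product can deliver, up to the oscillation of the weight at scale $hp$. A good scaling of the parametric mass matrix must be almost constant across boundary layers of about $\frac2{\pi^2}p\log p$ elements, and this is the only obstruction to leading order. Scalings that respect it attain the optimum at the application cost of the preconditioner of \cite{LST}. Non-uniform knots, reduced smoothness, singular parametrizations and multipatch domains are not covered by our analysis.

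\end{document}
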